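\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\arabic{section}.\arabic{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{{\cal R}}
\newcommand{\F}{{\cal F}}
\newcommand{\Prob}{{\cal P}}

\begin{document}

\title{Uniform Detectability, Observers and Anderson--Moore-Type Theorems for Linear Discrete Time-Varying Systems with Measured Diffuse Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anderson and Moore showed that uniform detectability is the exact condition for a bounded deterministic linear system to have a stable observer. Its mean square version for systems with multiplicative noise, due to Zhang, Zheng and Chen, is too weak to yield an observer with deterministic gains. This paper shows that it is still the exact condition when past noise values are measured and the noise is diffuse. For identically distributed scalar noise, diffuse means having no atoms. We consider bounded time-varying coefficients and independent, uniformly square integrable, diffuse noise. Uniform detectability is proved equivalent to the existence of a mean square exponentially stable observer with bounded finite-memory gains and, for nondegenerate process noise and prior, to boundedness of the expected Kalman covariance. Both equivalences fail for every identically distributed noise that is not diffuse. Three consequences are derived in the same setting. A stabilizing linear output feedback controller exists if and only if the plant is stabilizable and uniformly detectable, and it needs only finitely many bits of each noise value. Under uniform detectability and its dual, the Kalman filter is exponentially stable in the first moment, and in general in no higher moment. Finally, for time-invariant plants, the exact condition for a bounded expected covariance under Bernoulli packet losses is obtained.
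\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Detectability has two meanings in linear system theory. One is that motions which produce little output must decay. The other is that the state can be estimated from the output. Anderson and Moore \cite{AM} proved that the two agree for deterministic linear discrete time-varying (LDTV) systems with bounded coefficients. Their uniform detectability yields a stabilizing output injection and a bounded Kalman covariance. Together with its dual, it yields an exponentially stable Kalman filter.

For the stochastic system
\begin{equation}\label{eq:basic}
x_{k+1}=F_kx_k+G_kx_kw_k,\qquad y_k=H_kx_k,
\end{equation}
the two meanings have been developed separately. The first led to exact observability and exact detectability \cite{ZC,Damm,Li,DCPA}. Zhang, Zheng and Chen \cite{ZZC} carried it to the time-varying case by inserting expectations in the definition of \cite{AM}, and they proved the corresponding Lyapunov theorem. The second led to stochastic detectability \cite{DMS}, which asks for a stabilizing output injection with deterministic gains. This is a strictly stronger property; see \cite{Damm,ZZC} and Example~\ref{ex:main}. Likewise, the controller and the estimator cannot in general be designed separately when their gains are deterministic \cite{DeK}. Thus the uniform detectability of \cite{ZZC} has served as a hypothesis for Lyapunov equations, but it has not been known to say anything about estimation.

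Suppose now that $w_k$ becomes known after it has acted, as happens with a fading gain or a scheduling parameter. Then (\ref{eq:basic}) is a linear system with known random coefficients. Kalman filters for such systems were studied by Bougerol \cite{Boug} and by Wang and Guo \cite{WG}, under sufficient conditions on the random observability Gramian itself. Guo \cite{Guo} needed only a conditional mean of the Gramian, for a state that follows a random walk. Exact thresholds are known when the state matrix is constant and the measurement equation is random \cite{PS,MSRF}. That line of work began with \cite{Sin}, where packet losses make the expected covariance of an observable plant unbounded. So mean square detectability cannot be sufficient for every noise. Two earlier results suggest that continuous noise behaves better. Continuous fading of the measurements can keep the expected covariance bounded \cite{DLE}, and generic input sequences determine the final state of an observable polynomial system \cite{Son}.

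This paper identifies the noises for which the theory of \cite{AM} survives. We allow bounded time-varying coefficients and independent, uniformly square integrable vector noise in the state, input and output matrices. The noise is called diffuse if it does not concentrate near affine hyperplanes. Gaussian noise is an example.

Firstly, for measured diffuse noise we prove that uniform detectability is equivalent to the existence of a mean square stable observer with bounded gains. For a nondegenerate filter it is also equivalent to a bounded expected Kalman covariance (Theorem~\ref{thm:main}). No invertibility, stationarity or smallness of the noise is assumed. Among identically distributed noises, these equivalences hold for all systems exactly when the noise is diffuse (Theorem~\ref{thm:sharp}). The difficulty is that detectability concerns one initial state at a time, averaged over the noise, whereas an observer must handle all initial states along one noise path. Moreover, a time-varying system has no fixed unobservable subspace to factor out.

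Secondly, for the same noises we obtain a separation theorem. Stabilizability and uniform detectability are necessary and sufficient for stabilization by linear output feedback, and a finite quantization of the noise is enough for the controller (Theorem~\ref{thm:sep}).

Thirdly, we extend the filter stability theorem of \cite{AM} to these noises. Here the expected mean square statement turns out to be false. Uniform detectability and its dual give exponential stability in the first moment (Theorem~\ref{thm:KF}), and no higher moment can be guaranteed (Example~\ref{ex:KF}). A nondegenerate filter is stable in the second moment.

Lastly, for time-invariant plants with identically distributed diffuse noise and Bernoulli packet losses, we find the exact condition for a bounded expected covariance (Theorem~\ref{thm:loss}). Without multiplicative noise, the threshold is due to Park and Sahai \cite{PS}.

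Section~\ref{sec:UD} treats observers and output feedback. Section~\ref{sec:KF} deals with the stability of the Kalman filter, and Section~\ref{sec:ED} with time-invariant systems. Section~\ref{sec:com} collects some comments, and Section~\ref{sec:con} concludes.

\textit{Notation:} $|x|$: the Euclidean norm on $\R^n$. $\|A\|$, $\|A\|_F$, $A^\top$: the operator norm, the Frobenius norm and the transpose. $A\le B$: $B-A$ is positive semi-definite. $\Prob$: probability. $E[X;{\cal E}]:=E[X1_{\cal E}]$. $\{\F_k\}_{k\ge-1}$: a filtration. $E_k:=E[\,\cdot\,|\F_{k-1}]$. The letter $c$ denotes positive constants that do not depend on time and may change from line to line.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Uniform Detectability and Related Anderson--Moore-Type Theorems}\label{sec:UD}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section, uniform detectability is first turned into a property called ``silent decay''. That property is then used to construct observers and controllers.

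\subsection{Uniform Detectability and Silent Decay}

Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k,\qquad y_k=C_kx_k,\qquad x_k\in\R^n,\quad k=0,1,2,\ldots
\end{equation}
A third random matrix $B_k$ will later carry a disturbance or a control. Put $a_k:=1+\|A_k\|+\|B_k\|+\|C_k\|$. The following assumption is always in force.

\begin{itemize}
\item[(A1)] The triple $(A_k,B_k,C_k)$ is $\F_k$-measurable and independent of $\F_{k-1}$, and the family $\{a_k^2\}$ is uniformly integrable.
\end{itemize}

Multiplicative noise is the following special case.

\begin{itemize}
\item[(A2)] $\F_k=\sigma(w_0,\ldots,w_k)$, where the vectors $w_k\in\R^r$ are independent, $Ew_k=0$, $Ew_kw_k^\top=I$, and $\{|w_k|^2\}$ is uniformly integrable. Moreover,
$$
(A_k,B_k,C_k)=(A_{k,0},B_{k,0},C_{k,0})+\sum_{i=1}^r w_{k,i}\,(A_{k,i},B_{k,i},C_{k,i}),
$$
where the matrices on the right are deterministic and uniformly bounded.
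\end{itemize}

System (\ref{eq:basic}) has $r=1$, $A_k=F_k+w_kG_k$ and $C_k=H_k$. For $l\ge k$, define
$$
\Phi_{l,k}=A_{l-1}\cdots A_k,\qquad
O_{l,k}=\begin{bmatrix}C_k\\ C_{k+1}\Phi_{k+1,k}\\ \vdots\\ C_{l-1}\Phi_{l-1,k}\end{bmatrix},\qquad
a_{l,k}=a_{l-1}\cdots a_k,
$$
with $\Phi_{k,k}=I$, $O_{k,k}=0$ and $a_{k,k}=1$. These are independent of $\F_{k-1}$. With $\Lambda:=\sup_kEa_k^2$, we have
\begin{equation}\label{eq:size}
\|\Phi_{l,k}\|\le a_{l,k},\qquad \|O_{l,k}\|^2\le(l-k)a_{l,k}^2,\qquad Ea_{l,k}^2\le\Lambda^{l-k}.
\end{equation}
For every event ${\cal E}$ and every $\rho\ge1$, splitting according to whether some $a_j$ exceeds $\rho$ gives
\begin{equation}\label{eq:UI}
E[a_{k+N,k}^2;{\cal E}]\le\rho^{2N}\Prob({\cal E})+N\Lambda^{N-1}\sup_jE[a_j^2;a_j>\rho].
\end{equation}
Hence, for fixed $N$, the left side tends to zero with $\Prob({\cal E})$, uniformly in $k$.

\begin{definition}[see \cite{ZZC}]\label{def:UD}
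System (\ref{eq:sys}) is uniformly detectable if there are integers $s,t\ge0$ and constants $0\le d<1$, $b>0$ such that, for every $k$ and every square integrable $\F_{k-1}$-measurable state $x_k$,
$$
E|x_{k+t}|^2\ge d^2E|x_k|^2\quad\Longrightarrow\quad\sum_{i=k}^{k+s}E|y_i|^2\ge b^2E|x_k|^2.
$$
\end{definition}

\begin{lemma}\label{lem:UD}
System (\ref{eq:sys}) is uniformly detectable iff there are $N\ge1$, $\theta_0\in[0,1)$ and $c_1>0$ such that
\begin{equation}\label{eq:UD}
E|\Phi_{k+N,k}x|^2\le\theta_0|x|^2+c_1E|O_{k+N,k}x|^2,\qquad k\ge0,\ x\in\R^n.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Definition~\ref{def:UD} and (\ref{eq:size}) give
$$
E|x_{k+t}|^2\le d^2E|x_k|^2+\Lambda^tb^{-2}\sum_{i=k}^{k+s}E|y_i|^2.
$$
Apply this $m$ times and then advance $s+1$ further steps. With $N=mt+s+1$, we obtain (\ref{eq:UD}) with $\theta_0=\Lambda^{s+1}d^{2m}$, which is less than one for large $m$. Conversely, (\ref{eq:UD}) extends to $\F_{k-1}$-measurable states by independence. It then gives Definition~\ref{def:UD} with $t=N$, $s=N-1$, $d^2=(1+\theta_0)/2$ and $b^2=(1-\theta_0)/(2c_1)$.
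\end{IEEEproof}

Uniform detectability asks for decay when the expected output is small. The next property asks for decay on the event that the output is small.

\begin{definition}\label{def:SD}
System (\ref{eq:sys}) has silent decay if there are $N\ge1$, $\eta>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{eq:SD}
E\big[\,|\Phi_{k+N,k}x|^2;\ |O_{k+N,k}x|\le\eta|x|\,\big]\le\theta|x|^2,\qquad k\ge0,\ x\in\R^n.
\end{equation}
\end{definition}

\begin{definition}\label{def:diff}
Write $\bar w_k=(1,w_k^\top)^\top\in\R^{r+1}$. The noise in (A2) is diffuse if
$$
\varphi(\varepsilon):=\sup_{k\ge0}\ \sup_{|v|=1}\Prob(|v^\top\bar w_k|\le\varepsilon)\to0\quad\mbox{as }\varepsilon\to0.
$$
\end{definition}

\begin{remark}\label{rem:diff}
Identically distributed noise is diffuse iff its law gives zero mass to every affine hyperplane. For $r=1$, this means that it has no atoms. Necessity is clear. For sufficiency, suppose that $\Prob(|v_i^\top\bar w_0|\le1/i)\ge c$ for unit vectors $v_i$. Along a subsequence $v_i\to v$, and the upper limit of these events is contained in $\{v^\top\bar w_0=0\}$. Hence a hyperplane has mass at least $c$.
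\end{remark}

\begin{lemma}\label{lem:ball}
Assume (A2). Let $Y$ be a vector function of $w_k,\ldots,w_{k+N-1}$ that is affine in each of these $N$ arguments separately, with $E|Y|^2>0$. Then, for every $\varepsilon>0$,
$$
\Prob\Big(|Y|^2\le\Big(\frac{\varepsilon^2}{r+1}\Big)^NE|Y|^2\Big)\le N\varphi(\varepsilon).
$$
In particular, $Y\ne0$ a.s.\ if the noise is diffuse.
\end{lemma}

\begin{IEEEproof}
Let $U_j=E_j|Y|^2$, so that $U_k=E|Y|^2$ and $U_{k+N}=|Y|^2$. We can write $U_{j+1}=\bar w_j^\top Q_j\bar w_j$ with an $\F_{j-1}$-measurable matrix $Q_j\ge0$. Since $E\bar w_j\bar w_j^\top=I$, we have $\tr Q_j=U_j$. A unit eigenvector $v$ for the largest eigenvalue of $Q_j$ therefore satisfies $U_{j+1}\ge U_j|v^\top\bar w_j|^2/(r+1)$. Thus the event $\{U_j>0,\ U_{j+1}\le\varepsilon^2U_j/(r+1)\}$ has probability at most $\varphi(\varepsilon)$. The event in the lemma lies in the union of these $N$ events.
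\end{IEEEproof}

\begin{proposition}\label{prop:SD}
Under (A2) with diffuse noise, (\ref{eq:UD}) implies (\ref{eq:SD}) with the same $N$.
\end{proposition}

\begin{IEEEproof}
Put $\theta=(1+\theta_0)/2$ and let $|x|=1$. The vector $Y=O_{k+N,k}x$ is affine in each noise value. If $c_1E|Y|^2\le(1-\theta_0)/2$, then (\ref{eq:UD}) gives (\ref{eq:SD}) for every $\eta$. Otherwise, Lemma~\ref{lem:ball} shows that $\Prob(|Y|\le\eta)\to0$ as $\eta\to0$, uniformly over all such $k$ and $x$. By (\ref{eq:size}) and (\ref{eq:UI}), a single $\eta>0$ then gives (\ref{eq:SD}).
\end{IEEEproof}

\subsection{Observers under Uniform Detectability}

\begin{definition}\label{def:ESMS}
Let $\bar A_k$ be $\F_k$-measurable square matrices, and let $\Psi_{l,k}=\bar A_{l-1}\cdots\bar A_k$. The sequence $\{\bar A_k\}$ is exponentially stable in mean square (ESMS) if there are $\beta\ge1$ and $\lambda\in(0,1)$ such that $E_k\|\Psi_{l,k}\|^2\le\beta\lambda^{l-k}$ a.s.\ for all $l\ge k\ge0$.
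\end{definition}

A sufficient condition for ESMS is that, for some $\tau\ge1$ and all $i,k$,
\begin{equation}\label{eq:window}
E_k\|\bar A_k\|^2\le c,\qquad E_{i\tau}\|\Psi_{(i+1)\tau,i\tau}\|^2\le\tfrac12.
\end{equation}
To see this, split $[k,l)$ into full windows $[i\tau,(i+1)\tau)$ and at most $2\tau$ single steps, and condition successively.

The observer $\hat x_{k+1}=A_k\hat x_k+K_k(y_k-C_k\hat x_k)$ has error matrices $A_k-K_kC_k$. We call it a \emph{stable observer} if each $K_k$ is $\F_k$-measurable, $\|K_k\|\le c$, and $\{A_k-K_kC_k\}$ is ESMS. Note that $\hat x_k$ uses only data from times before $k$.

We also consider the Kalman filter for
\begin{equation}\label{eq:noisy}
x_{k+1}=A_kx_k+B_kv_k,\qquad y_k=C_kx_k+v_k',
\end{equation}
where $v_k$ and $v_k'$ are standard white noises. From a deterministic $P_0\ge0$, its gain and covariance are given by
\begin{align}
K_k^*&=A_kP_kC_k^\top(I+C_kP_kC_k^\top)^{-1},\nonumber\\
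P_{k+1}&=(A_k-K_k^*C_k)P_k(A_k-K_k^*C_k)^\top+B_kB_k^\top+K_k^*K_k^{*\top}.\label{eq:Ric}
\end{align}
The transition matrix of $\{A_k-K_k^*C_k\}$ is denoted by $\Psi^*_{l,k}$. The filter is called \emph{nondegenerate} if there is $\mu>0$ with $P_0\ge\mu I$ and $B_kB_k^\top\ge\mu I$ a.s.\ for all $k$.

The next lemma is the main step. It passes from one initial state to all initial states at once. Its proof bounds the number of informative observations by the growth of a determinant, a device familiar from least squares estimation \cite{LW}.

\begin{lemma}\label{lem:key}
Suppose that (\ref{eq:SD}) holds. Then there is $\tau\ge1$ with the following property. For every $\rho\ge1$ there is $\kappa>1$ such that, for all $k$,
$$
E\Big[\big\|\Phi_{k+\tau,k}(I+\kappa O_{k+\tau,k}^\top O_{k+\tau,k})^{-1/2}\big\|_F^2;\ \max_{k\le j<k+\tau}a_j\le\rho\Big]\le\tfrac14.
$$
\end{lemma}

\begin{IEEEproof}
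Put $\delta=(1-\theta)/(2\Lambda^N)$ and $\theta_1=(1+\theta)/2$. Choose $M$ with $\delta^{-4n}n\theta_1^M\le1/8$, and let $\tau=MN$. Let $\kappa\ge1+\tau\rho^{2\tau}$. For $t_m=k+mN$, write
\begin{gather*}
\Phi_m=\Phi_{t_{m+1},t_m},\qquad O_m=O_{t_{m+1},t_m},\\
J_m=I+\kappa O_{t_m,k}^\top O_{t_m,k},\qquad Z_m=\Phi_{t_m,k}J_m^{-1/2}.
\end{gather*}
The matrix $Z_m$ is $\F_{t_m-1}$-measurable, and
$$
J_{m+1}=J_m^{1/2}\big(I+\kappa Z_m^\top O_m^\top O_mZ_m\big)J_m^{1/2}\ge J_m.
$$
It follows that
\begin{equation}\label{eq:two}
\|Z_{m+1}\|_F\le\|\Phi_mZ_m\|_F,\qquad \det J_{m+1}\ge\big(1+\kappa\|O_mZ_m\|_F^2\big)\det J_m.
\end{equation}
Call block $m$ informative if $\|O_mZ_m\|_F^2>\kappa^{-1/2}$. Let $\nu_m$ be the number of informative blocks among $0,\ldots,m-1$.

We first bound $\nu_M$ on the event ${\cal E}=\{\max_{k\le j<k+\tau}a_j\le\rho\}$. There (\ref{eq:size}) gives $\|J_M\|\le1+\kappa(\kappa-1)\le\kappa^2$, so $\det J_M\le\kappa^{2n}$. On the other hand, (\ref{eq:two}) gives $\det J_M\ge\kappa^{\nu_M/2}$. Therefore
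\begin{equation}\label{eq:count}
\nu_M\le4n\quad\mbox{on }{\cal E}.
\end{equation}

Next we show that the other blocks contract. Each column $z$ of $Z_m$ satisfies
$$
|\Phi_mz|^2\le|\Phi_mz|^2\,1_{\{|O_mz|\le\eta|z|\}}+\eta^{-2}\|\Phi_m\|^2|O_mz|^2.
$$
Since $(\Phi_m,O_m)$ is independent of $\F_{t_m-1}$, we may apply (\ref{eq:SD}) conditionally to $z$. Summing over the columns gives
$$
E_{t_m}\big[\|\Phi_mZ_m\|_F^2;\ \mbox{block $m$ is not informative}\big]\le\theta\|Z_m\|_F^2+\eta^{-2}\Lambda^N\kappa^{-1/2}.
$$
Also $E_{t_m}\|\Phi_mZ_m\|_F^2\le\Lambda^N\|Z_m\|_F^2$. Hence $X_m:=\delta^{\nu_m}\|Z_m\|_F^2$ satisfies
$$
E_{t_m}X_{m+1}\le(\theta+\delta\Lambda^N)X_m+\eta^{-2}\Lambda^N\kappa^{-1/2}=\theta_1X_m+\eta^{-2}\Lambda^N\kappa^{-1/2}.
$$
Using $X_0=n$ and (\ref{eq:count}), we conclude that
$$
E[\|Z_M\|_F^2;{\cal E}]\le\delta^{-4n}EX_M\le\frac18+\frac{\delta^{-4n}\Lambda^N}{\eta^2(1-\theta_1)}\,\kappa^{-1/2}.
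$$
This is at most $1/4$ for large $\kappa$.
\end{IEEEproof}

\begin{theorem}\label{thm:gen}
Assume (A1).
\begin{itemize}
\item[(i)] System (\ref{eq:sys}) has a stable observer iff it has silent decay. In that case there is $\tau\ge1$ such that $K_k$ can be taken to be a bounded Lipschitz function of the pairs $(A_j,C_j)$, $\tau\lfloor k/\tau\rfloor\le j\le k$. This function depends only on $k$ modulo $\tau$.
\item[(ii)] Silent decay implies that there are $\beta,c_0\ge1$ and $\lambda\in(0,1)$ such that, for every $P_0\ge0$,
\begin{equation}\label{eq:drift}
E_k\tr P_l\le\beta\lambda^{l-k}\tr P_k+c_0,\qquad l\ge k\ge0.
\end{equation}
\item[(iii)] If the filter is nondegenerate and $\sup_kE\tr P_k<\infty$, then the system has silent decay.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(i) Assume silent decay, and take $\tau$ from Lemma~\ref{lem:key}. By (\ref{eq:UI}), choose $\rho$ so that
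\begin{equation}\label{eq:tail}
E\big[a_{k+\tau,k}^2;\ \max_{k\le j<k+\tau}a_j>\rho\big]\le\tfrac14\quad\mbox{for all }k.
\end{equation}
Then take $\kappa$ from the lemma. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to one on $[0,\rho]$ and zero on $[\rho+1,\infty)$.

The gain is a truncated form of least squares with covariance resetting \cite{GS}. Let $k$ be a multiple of $\tau$ and set $\tilde J_k=I$. For $k\le j<k+\tau$, put $\chi_j=\prod_{i=k}^j\chi(\|A_i\|+\|C_i\|)$ and
\begin{equation}\label{eq:gain}
\tilde J_{j+1}=\tilde J_j+\kappa\chi_j\Phi_{j,k}^\top C_j^\top C_j\Phi_{j,k},\qquad
K_j=\kappa\chi_j\Phi_{j+1,k}\tilde J_{j+1}^{-1}\Phi_{j,k}^\top C_j^\top.
\end{equation}
As a function of $(A_i,C_i)_{k\le i\le j}$, the gain $K_j$ is locally Lipschitz with compact support. It is therefore bounded and Lipschitz. Moreover,
$$
(A_j-K_jC_j)\Phi_{j,k}\tilde J_j^{-1}
=\Phi_{j+1,k}\big[I-\tilde J_{j+1}^{-1}(\tilde J_{j+1}-\tilde J_j)\big]\tilde J_j^{-1}
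=\Phi_{j+1,k}\tilde J_{j+1}^{-1}.
$$
So the error transition over the window is $\Psi_{k+\tau,k}=\Phi_{k+\tau,k}\tilde J_{k+\tau}^{-1}$, which is independent of $\F_{k-1}$. If all $a_j\le\rho$ in the window, then all $\chi_j=1$, and $\|\Psi_{k+\tau,k}\|$ is at most the norm in Lemma~\ref{lem:key}. In every case $\|\Psi_{k+\tau,k}\|\le a_{k+\tau,k}$. The lemma and (\ref{eq:tail}) now give (\ref{eq:window}), so the observer is stable.

Conversely, for any gains and any solution of (\ref{eq:sys}),
\begin{equation}\label{eq:voc}
x_l=\Psi_{l,k}x_k+\sum_{j=k}^{l-1}\Psi_{l,j+1}K_jy_j.
\end{equation}
Let the observer be stable and let $x_k=x$ be a unit vector. By (\ref{eq:voc}), the left side of (\ref{eq:SD}) is at most $2\beta\lambda^N+cN^2\eta^2$. Choose $N$ large and then $\eta$ small.

(ii) Let $K_k$ be the gains from (i). Replacing $K_k^*$ by $K_k$ increases the right side of (\ref{eq:Ric}) by $(K_k-K_k^*)(I+C_kP_kC_k^\top)(K_k-K_k^*)^\top$. By induction,
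$$
P_l\le\Psi_{l,k}P_k\Psi_{l,k}^\top+\sum_{j=k}^{l-1}\Psi_{l,j+1}(B_jB_j^\top+K_jK_j^\top)\Psi_{l,j+1}^\top.
$$
Taking traces and conditional expectations gives (\ref{eq:drift}).

(iii) Let $R_{l,j}=[\Psi^*_{l,j+1}K_j^*,\ \ldots,\ \Psi^*_{l,l}K_{l-1}^*]$, with $R_{l,l}=0$. By (\ref{eq:voc}), $\Phi_{l,j}=\Psi^*_{l,j}+R_{l,j}O_{l,j}$. Iterating (\ref{eq:Ric}) from time zero shows that
$$
\mu\sum_{j=0}^l\|\Psi^*_{l,j}\|^2\le\tr P_l,\qquad\|R_{l,j}\|^2\le\tr P_l.
$$
Fix $N\ge1$. By the Cauchy--Schwarz inequality,
$$
\xi_{l,j}:=\sup_{x\ne0}\frac{|\Phi_{l,j}x|^2}{|x|^2+N|O_{l,j}x|^2}\le\|\Psi^*_{l,j}\|^2+\frac1N\|R_{l,j}\|^2.
$$
Hence, for each $l$, the sum of $E\xi_{l,j}$ over at most $N$ values of $j$ is bounded by $c_2:=(1+\mu^{-1})\sup_iE\tr P_i$.

Given $k$, put $l=k+N$. There is $j\in(k,l]$ with $E\xi_{l,j}\le c_2/N$, and we also have $E\xi_{j,k}\le c_2$. Let $x_k=x$ be a unit vector and let $\eta^2=1/N$. On the event $|O_{l,k}x|\le\eta$,
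$$
|x_j|^2\le2\xi_{j,k},\qquad|x_l|^2\le\xi_{l,j}(|x_j|^2+1)\le\xi_{l,j}(2\xi_{j,k}+1).
$$
The variables $\xi_{l,j}$ and $\xi_{j,k}$ involve disjoint time intervals, so they are independent. Thus the left side of (\ref{eq:SD}) is at most $c_2(2c_2+1)/N$, which is less than one for large $N$.
\end{IEEEproof}

\begin{remark}\label{rem:unif}
In part (i), the bound on the gains and the constants $\beta,\lambda$ depend only on $n,N,\eta,\theta$ and on a bound for the function $\rho\mapsto\sup_kE[a_k^2;a_k>\rho]$.
\end{remark}

We can now state the main result.

\begin{theorem}[Anderson--Moore-Type Theorem]\label{thm:main}
Assume (A2) with diffuse noise. The following are equivalent:
\begin{itemize}
\item[(i)] system (\ref{eq:sys}) is uniformly detectable;
\item[(ii)] it has a stable observer;
\item[(iii)] it has a stable observer whose gain $K_k$ depends on the noise only through $w_j$, $k-\tau<j\le k$, for some fixed $\tau$.
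\end{itemize}
They imply $\sup_kE\tr P_k<\infty$ for every $P_0\ge0$. For a nondegenerate filter, they are equivalent to this bound.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:UD} and Proposition~\ref{prop:SD}, (i) implies silent decay. Theorem~\ref{thm:gen}(i) then gives (iii), and (iii) implies (ii). If (ii) holds, then (\ref{eq:voc}) gives
\begin{equation}\label{eq:back}
E|\Phi_{k+N,k}x|^2\le2\beta\lambda^N|x|^2+cN\,E|O_{k+N,k}x|^2,
\end{equation}
because $K_jy_j$ is $\F_j$-measurable. For large $N$ this is (\ref{eq:UD}), so (i) holds. The assertions on $P_k$ follow from Theorem~\ref{thm:gen}.
\end{IEEEproof}

\begin{remark}
Suppose that $x_0$ and the additive noises in (\ref{eq:noisy}) are Gaussian, mutually independent and independent of $\{w_k\}$. Then $E\tr P_k$ is the least mean square error among all predictors based on past outputs and past values of $w$. So, in the nondegenerate case, even nonlinear estimators have unbounded error when uniform detectability fails.
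\end{remark}

The following example shows why the gains must depend on past noise values.

\begin{example}\label{ex:main}
Let $v\in\R^{r+1}$ be a unit vector, let $f>1$, and take
\begin{equation}\label{eq:ex}
A_k=\begin{bmatrix}0&v^\top\bar w_k\\0&f\end{bmatrix},\qquad B_k=I,\qquad C_k=\begin{bmatrix}1&0\end{bmatrix}.
\end{equation}
Then $E|O_{k+2,k}x|^2=|x|^2$, so the system is uniformly detectable. Now let $r=1$ and let $v^\top\bar w_k=w_k$ be standard Gaussian. Theorem~\ref{thm:main} provides a stable observer. However, if $K_k$ is deterministic or a function of $w_k$ alone, then the error matrices are independent and $E(A_k-K_kC_k)e_2=fe_2$, where $e_2=(0,1)^\top$. So the mean error diverges. Also, the initial states $\pm e_2$ produce outputs with the same law, so no function of the outputs alone can track both.
\end{example}

\begin{theorem}\label{thm:sharp}
Let the noise in (A2) be identically distributed and not diffuse. Then there is a time-invariant uniformly detectable system with $n=2$ that has no stable observer and whose nondegenerate filters satisfy $\sup_kE\tr P_k=\infty$.
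\end{theorem}

\begin{IEEEproof}
By Remark~\ref{rem:diff}, there is a unit vector $v$ with $p_0:=\Prob(v^\top\bar w_0=0)>0$. Take (\ref{eq:ex}) with $p_0f^2>1$, and let $x_k=e_2$. Then $|x_{k+N}|\ge f^N$, and $O_{k+N,k}e_2=0$ with probability at least $p_0^N$. So (\ref{eq:SD}) fails for every $N$, and Theorem~\ref{thm:gen} applies.
\end{IEEEproof}

\subsection{Output Feedback under Uniform Detectability}

Assume (A2), and consider the plant and controller
\begin{align}
x_{k+1}&=A_kx_k+B_ku_k,&y_k&=C_kx_k,\label{eq:plant}\\
\zeta_{k+1}&=D_k\zeta_k+K_ky_k,&u_k&=L_k\zeta_k.\label{eq:ctrl}
\end{align}
Here $\zeta_k$ has any fixed dimension, $D_k$ and $K_k$ are $\F_k$-measurable, and $L_k$ is $\F_{k-1}$-measurable. We require $\|D_k\|\le c(1+|w_k|)$ and $\|K_k\|,\|L_k\|\le c$. In particular, $u_k$ does not depend on $w_k$. The controller is \emph{stabilizing} if the closed-loop matrices are ESMS. The plant is \emph{stabilizable} if $\{A_k+B_kL_k\}$ is ESMS for some bounded deterministic sequence $\{L_k\}$.

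\begin{theorem}[Separation Theorem]\label{thm:sep}
Assume (A2) with diffuse noise. A stabilizing controller (\ref{eq:ctrl}) exists iff the plant is stabilizable and (\ref{eq:sys}) is uniformly detectable. In that case there are $\tau\ge1$, a map $Q$ from $\R^r$ to a finite set, and a stabilizing controller of order $n$ whose matrices at time $k$ depend on the noise only through $Q(w_j)$, $k-\tau<j\le k$.
\end{theorem}

\begin{IEEEproof}
\emph{Necessity.} If $x_j$ solves (\ref{eq:sys}), then $(x_j,0)$ solves the closed-loop equation with the additional input $(0,-K_jy_j)$. Variation of constants gives (\ref{eq:back}), so (\ref{eq:sys}) is uniformly detectable.

Next, start the closed loop from $(x,0)$ at time $k$. Its controls $u_j$ are $\F_{j-1}$-measurable and satisfy $\sum_{j\ge k}E(|x_j|^2+|u_j|^2)\le c|x|^2$. By dynamic programming, the least cost of this form on $[k,l)$ is $x^\top X_{k,l}x$, where the deterministic matrices $X_{k,l}$ solve the backward Riccati recursion. They increase with $l$, so they converge to matrices $I\le X_k\le cI$. In the limit,
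$$
X_k=I+L_k^\top L_k+E\big[(A_k+B_kL_k)^\top X_{k+1}(A_k+B_kL_k)\big],
$$
where $L_k=-(I+E[B_k^\top X_{k+1}B_k])^{-1}E[B_k^\top X_{k+1}A_k]$. Thus $\{L_k\}$ is bounded. Under $u_k=L_kx_k$, the quantity $E[x_k^\top X_kx_k]$ contracts by the factor $1-1/c$ at each step. So the plant is stabilizable.

\emph{Sufficiency.} Take a stabilizing deterministic $\{L_k\}$, the gains (\ref{eq:gain}), and $D_k=A_k+B_kL_k-K_kC_k$. With $e_k=x_k-\zeta_k$, the closed loop is
$$
x_{k+1}=(A_k+B_kL_k)x_k-B_kL_ke_k,\qquad e_{k+1}=(A_k-K_kC_k)e_k.
$$
Let $\Theta_{l,k}$ be the transition matrix of $\{A_k+B_kL_k\}$. The off-diagonal block of the closed-loop transition is $-\sum_{j=k}^{l-1}\Theta_{l,j+1}B_jL_j\Psi_{j,k}$. By successive conditioning, each term has conditional second moment at most $c\lambda^{l-k}$ for some $\lambda<1$. Hence the closed loop is ESMS.

It remains to quantize. Choose a multiple $\tau'$ of $\tau$ such that the transition matrix $\Pi_i$ of $(x,\zeta)$ over $[i\tau',(i+1)\tau')$ satisfies $E\|\Pi_i\|^2\le1/16$ for all $i$. For an integer $h\ge1$, let $Q_h$ clip each coordinate to $[-h,h]$ and round it towards zero to a multiple of $1/h$. Replace every $w_j$ by $Q_h(w_j)$ in $D_k$ and $K_k$, and call the new transition matrices $\Pi_i^h$.

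Both $\Pi_i$ and $\Pi_i^h$ depend only on the noise in their window. Since $|Q_h(w)|\le|w|$, their norms are at most $c\prod_j(1+|w_j|)$, where the product is over the window and $c$ does not depend on $h$. The squares of these products are uniformly integrable. Since the gains are Lipschitz, $\Pi_i^h-\Pi_i\to0$ as $h\to\infty$, uniformly in $i$ and on bounded sets of noise values. Therefore $\sup_iE\|\Pi_i^h-\Pi_i\|^2\to0$. So (\ref{eq:window}) holds for the quantized loop when $h$ is large.
\end{IEEEproof}

\begin{remark}
The plant (\ref{eq:ex}) is stabilized by $L_k=\diag(0,-f)$. In the Gaussian case of Example~\ref{ex:main}, no controller (\ref{eq:ctrl}) with deterministic matrices stabilizes it. Indeed, $(e_2,0)$ is an eigenvector of each mean closed-loop matrix, with eigenvalue $f$. So some information about the noise is needed.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
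\section{Uniform Stabilizability and Stability of the Kalman Filter}\label{sec:KF}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A bounded covariance does not by itself make the filter forget its initial error. For this, \cite{AM} adds the dual of uniform detectability. Its mean square form is obtained by transposing (\ref{eq:UD}).

\begin{definition}\label{def:US}
The pair $(A_k,B_k)$ is uniformly stabilizable if there are $N\ge1$, $\theta_0\in[0,1)$ and $c_1>0$ such that, for all $k\ge0$ and $z\in\R^n$,
$$
E|\Phi_{k+N,k}^\top z|^2\le\theta_0|z|^2+c_1\sum_{j=k}^{k+N-1}E|B_j^\top\Phi_{k+N,j+1}^\top z|^2.
$$
\end{definition}

\begin{theorem}[Anderson--Moore-Type Theorem]\label{thm:KF}
Assume (A2) with diffuse noise, and let (\ref{eq:sys}) be uniformly detectable. Fix $P_0\ge0$. In each of the following cases, there are $\beta\ge1$ and $\lambda\in(0,1)$ for which the stated bound holds for all $l\ge k\ge0$.
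\begin{itemize}
\item[(i)] If the filter is nondegenerate, then $E\|\Psi^*_{l,k}\|^2\le\beta\lambda^{l-k}$.
\item[(ii)] If $(A_k,B_k)$ is uniformly stabilizable, then $E\|\Psi^*_{l,k}\|\le\beta\lambda^{l-k}$.
\end{itemize}
\end{theorem}

The proof needs a drift estimate of a standard kind; compare \cite{Guo,MT}.

\begin{lemma}\label{lem:occ}
Let $X_m\ge0$ be adapted to a filtration $\{{\cal H}_m\}$, with $E[X_{m+1}|{\cal H}_m]\le X_m/4+c_0$ and $c_0\ge1$. Let $\nu$ be the number of $m\in\{0,\ldots,M-1\}$ with $X_m\ge24c_0$. Then
$$
E[1+X_M;\ \nu\ge M/4]\le0.93^M(EX_0+10c_0).
$$
\end{lemma}

\begin{IEEEproof}
Put $U_m=X_m+10c_0$. Then $E[U_{m+1}|{\cal H}_m]\le X_m/4+11c_0$. This is always at most $1.1\,U_m$, and it is at most $U_m/2$ when $X_m\ge24c_0$. By induction, $E[2^\nu U_M]\le1.1^MEU_0$. The claim follows from $1.1\cdot2^{-1/4}<0.93$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:KF}]
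Fix $l\ge k$ and a unit vector $z$. Put $z_j=\Psi_{l,j}^{*\top}z$ and $V_j=z_j^\top P_jz_j$. By (\ref{eq:Ric}),
\begin{equation}\label{eq:Delta}
\Delta_j:=V_{j+1}-V_j=|B_j^\top z_{j+1}|^2+|K_j^{*\top}z_{j+1}|^2.
\end{equation}
We prove (ii) first.

\emph{Step 1: an observer in reversed time.} Consider the system whose state and output matrices at time $i$ are $A_{l-1-i}^\top$ and $B_{l-1-i}^\top$ for $i<l$, and zero for $i\ge l$. By Definition~\ref{def:US} and the proof of Proposition~\ref{prop:SD}, it has silent decay with constants independent of $l$. (A window that contains a time $i\ge l$ has zero transition matrix.)

Let ${\cal G}_j=\sigma(w_j,\ldots,w_{l-1})$. Theorem~\ref{thm:gen}(i) gives bounded ${\cal G}_j$-measurable matrices $L_j$ such that $\hat A_j=A_j-B_jL_j$ satisfies
$$
E\big[\|\hat A_{j-1}\cdots\hat A_i\|^2\,\big|\,{\cal G}_j\big]\le c\hat\lambda^{j-i},\qquad i\le j\le l,
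$$
with $\hat\lambda<1$. By Remark~\ref{rem:unif}, the constants do not depend on $l$. Fix $\alpha\in(\hat\lambda,1)$ and define
$$
Y_l=I,\qquad Y_j=\alpha^{-1}\hat A_j^\top Y_{j+1}\hat A_j+L_j^\top L_j+C_j^\top C_j.
$$
As in the proof of (\ref{eq:drift}), we obtain
\begin{equation}\label{eq:driftY}
E[\tr Y_i|{\cal G}_j]\le\beta\lambda^{j-i}\tr Y_j+c_0,\qquad i\le j\le l.
\end{equation}
After enlarging them, we may use the same $\beta$, $\lambda$ and $c_0$ in (\ref{eq:drift}) and (\ref{eq:driftY}). In particular, $E\tr P_j$ and $E\tr Y_j$ are uniformly bounded.

\emph{Step 2: a pathwise bound.} Let $S_l=1$ and $S_j=\alpha S_{j+1}+\Delta_j$. We claim that $z_jz_j^\top\le S_jY_j$. This holds for $j=l$. Suppose that it holds for $j+1$. We have
$$
z_j=\hat A_j^\top z_{j+1}+L_j^\top(B_j^\top z_{j+1})-C_j^\top(K_j^{*\top}z_{j+1}).
$$
So, for every $x$, (\ref{eq:Delta}) and the Cauchy--Schwarz inequality give
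$$
(x^\top z_j)^2\le(\alpha S_{j+1}+\Delta_j)\big(\alpha^{-1}x^\top\hat A_j^\top Y_{j+1}\hat A_jx+|L_jx|^2+|C_jx|^2\big)=S_j\,x^\top Y_jx.
$$
This proves the claim.

Now put $W_j=V_j+S_j$. Then $W_{j-1}=W_j-(1-\alpha)S_j$, and the claim gives $W_j\le(1+\tr P_j\tr Y_j)S_j$. Also $|z_k|^2\le W_k\tr Y_k$ and $W_l\le1+\tr P_l$. Since $z$ is arbitrary,
\begin{equation}\label{eq:path}
\|\Psi^*_{l,k}\|^2\le(\tr Y_k)(1+\tr P_l)\prod_{j=k+1}^l\Big(1-\frac{1-\alpha}{1+\tr P_j\tr Y_j}\Big).
\end{equation}

\emph{Step 3: expectations.} Choose $N_1$ with $\beta\lambda^{N_1}\le1/4$. Let $t_m=k+mN_1$ and $M=\lfloor(l-k)/N_1\rfloor$. Define two events:
\begin{align*}
{\cal E}&=\{\tr P_{t_m}\ge24c_0\mbox{ for at least $M/4$ of the indices }0\le m<M\},\\
{\cal E}'&=\{\tr Y_{t_m}\ge24c_0\mbox{ for at least $M/4$ of the indices }0<m\le M\}.
\end{align*}
Apply Lemma~\ref{lem:occ} to $X_m=\tr P_{t_m}$, and use (\ref{eq:drift}) to pass from $t_M$ to $l$. Apply the lemma also to $X_m=\tr Y_{t_{M-m}}$. This gives
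\begin{equation}\label{eq:bad}
E[1+\tr P_l;{\cal E}]\le c\,0.93^M,\qquad E[\tr Y_k;{\cal E}']\le c\,0.93^M.
\end{equation}
Outside ${\cal E}\cup{\cal E}'$, both traces are below $24c_0$ at no fewer than $M/2-1$ of the times $t_1,\ldots,t_{M-1}$. By (\ref{eq:path}), there is a constant $\omega\in(0,1)$ with
$$
\|\Psi^*_{l,k}\|\le(\tr Y_k)^{1/2}(1+\tr P_l)^{1/2}\big(\omega^{M-2}+1_{\cal E}+1_{{\cal E}'}\big).
$$
Use the Cauchy--Schwarz inequality on each of the three terms, attaching $1_{\cal E}$ to the factor with $P_l$ and $1_{{\cal E}'}$ to the factor with $Y_k$. Together with (\ref{eq:bad}), this proves (ii).

In case (i), we have $P_j\ge\mu I$ for all $j$. Also (\ref{eq:Delta}) gives $\Delta_j\ge\mu V_{j+1}/\tr P_{j+1}$. Hence
$$
\|\Psi^*_{l,k}\|^2\le\mu^{-1}\tr P_l\prod_{j=k+1}^l\Big(1-\frac{\mu}{\tr P_j}\Big)\le\mu^{-1}\tr P_l\,\big(\omega^{M-2}+1_{\cal E}\big)
$$
for some constant $\omega\in(0,1)$. The first bound in (\ref{eq:bad}) uses only (\ref{eq:drift}), and it proves (i).
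\end{IEEEproof}

Although both hypotheses in part (ii) are mean square conditions, the first moment cannot be replaced by any higher moment.

\begin{example}\label{ex:KF}
Let $p>1$, let $w_k$ be scalar standard Gaussian, and let $0<\sigma<1$. Take
$$
A_k=\sigma\diag(w_k,1,w_k),\quad B_k=0,\quad C_k=\begin{bmatrix}0&1&1\end{bmatrix},\quad P_0=vv^\top,\quad v=(1,1,0)^\top.
$$
Since $E|A_kx|^2=\sigma^2|x|^2$ and $A_k=A_k^\top$, the system is uniformly detectable and uniformly stabilizable. Put $\Gamma_l=O_{l,0}^\top O_{l,0}$. Induction in (\ref{eq:Ric}) gives
$$
P_l=\frac{\Phi_{l,0}vv^\top\Phi_{l,0}^\top}{1+v^\top\Gamma_lv},\qquad
\Psi^*_{l,0}=\Phi_{l,0}\Big(I-\frac{vv^\top\Gamma_l}{1+v^\top\Gamma_lv}\Big).
$$
With $\pi_0=1$ and $\pi_j=w_0\cdots w_{j-1}$, the $(1,3)$ entry of $\Psi^*_{l,0}$ is
$$
-\sigma^l\pi_l\,\frac{\sum_{j<l}\sigma^{2j}\pi_j}{1+\sum_{j<l}\sigma^{2j}}.
$$
The denominator is bounded. For $l\ge2$, changing the sign of $w_{l-2}$ preserves $|\pi_l|$ and changes only the sign of the last term in the numerator. By symmetry and convexity,
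$$
E\|\Psi^*_{l,0}\|^p\ge c\,\sigma^{3pl}E|\pi_l\pi_{l-1}|^p\ge c\,\big(\sigma^{3p}E|w_0|^{2p}\big)^l.
$$
Since $E|w_0|^{2p}>1$, this grows exponentially when $\sigma$ is close to one.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact Detectability and Packet Losses}\label{sec:ED}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A time-invariant system is exactly detectable if $E|x_k|^2\to0$ for every $x_0\in\R^n$ whose output vanishes identically a.s.\ \cite{Damm,Li,ZZC}. For identically distributed coefficients, silent decay has a similar form, with no constants in it.

\begin{proposition}\label{prop:exact}
Assume (A1), and let the pairs $(A_k,C_k)$ be identically distributed. Then silent decay holds iff
$$
h_k(x):=E\big[|\Phi_{k,0}x|^2;\ O_{k,0}x=0\big]\to0\quad\mbox{for every }x\in\R^n.
$$
\end{proposition}

\begin{IEEEproof}
Under silent decay, take a stable observer. By (\ref{eq:voc}), $\Phi_{k,0}x=\Psi_{k,0}x$ on the event $O_{k,0}x=0$. So $h_k(x)\to0$.

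Conversely, each $h_j$ is upper semicontinuous by Fatou's lemma and (\ref{eq:size}). The open sets $\{h_j<1/2\}$, $j\ge1$, cover the unit sphere, so those with $j\le N_0$ cover it for some $N_0$. Let $\bar h_k=\sup_{|x|=1}h_k(x)$. By independence and homogeneity,
$$
h_k(x)=E\big[h_{k-j}(\Phi_{j,0}x);\ O_{j,0}x=0\big]\le\bar h_{k-j}\,h_j(x),\qquad j\le k.
$$
Thus $\bar h_k\le\frac12\max_{1\le j\le N_0}\bar h_{k-j}$ for $k\ge N_0$. Hence $\bar h_N<1/2$ for some $N$.

The functions $x\mapsto E[|\Phi_{N,0}x|^2;\,|O_{N,0}x|\le\eta]$ are also upper semicontinuous, and they decrease to $h_N$ as $\eta\downarrow0$. By compactness again, one of them is below $1/2$ on the whole sphere. This is (\ref{eq:SD}).
\end{IEEEproof}

Now assume (A2) with time-invariant coefficient matrices and identically distributed noise. Write $A_k=A(w_k)$, and let $C(w_k)$ be the output matrix. Suppose that the output passes through a lossy link, so that the filter works with
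$$
C_k=\gamma_kC(w_k).
$$
Here the $\gamma_k\in\{0,1\}$ are independent of each other and of the noise, and $\Prob(\gamma_k=0)=q$. After adding $\gamma_0,\ldots,\gamma_k$ to $\F_k$, (A1) holds. Let ${\cal L}Z=E[A(w_0)ZA(w_0)^\top]$ be the generalized Lyapunov operator, and put
\begin{align*}
m_k(x)&=E|\Phi_{k,0}x|^2=\tr{\cal L}^k(xx^\top),\\
o_k(x)&=E|C(w_k)\Phi_{k,0}x|^2=\tr\big(E[C(w_0)^\top C(w_0)]\,{\cal L}^k(xx^\top)\big).
\end{align*}
Both are linear recurrence sequences. We use the Skolem--Mahler--Lech theorem.

\begin{lemma}[see \cite{Lech}]\label{lem:SML}
The set of indices at which a real linear recurrence sequence vanishes is the union of a finite set and finitely many arithmetic progressions.
\end{lemma}

Consequently, $n_k(x):=\#\{j<k:o_j(x)\ne0\}$ equals $d(x)k+O(1)$ for some rational $d(x)\in[0,1]$. Let $g(x)=\limsup_km_k(x)^{1/k}$.

\begin{theorem}\label{thm:loss}
In this time-invariant setting, let the noise be diffuse and let the filter be nondegenerate.
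\begin{itemize}
\item[(i)] For $q=0$, we have $\sup_kE\tr P_k<\infty$ iff the system is exactly detectable.
\item[(ii)] For $0<q<1$, we have $\sup_kE\tr P_k<\infty$ iff
\begin{equation}\label{eq:loss}
g(x)\,q^{d(x)}<1\quad\mbox{for every }x\in\R^n.
\end{equation}
\end{itemize}
In both cases, the same condition is equivalent to the existence of a stable observer.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:gen} and Proposition~\ref{prop:exact}, it suffices to decide when $h_k(x)\to0$. The vector $C(w_j)\Phi_{j,0}x$ is a.s.\ zero if $o_j(x)=0$. Otherwise it is a.s.\ nonzero, by Lemma~\ref{lem:ball}. So, up to a null set, $O_{k,0}x=0$ iff $\gamma_j=0$ for all $j<k$ with $o_j(x)\ne0$. This event is independent of the noise. With $0^0=1$, it follows that
$$
h_k(x)=q^{n_k(x)}m_k(x).
$$
For $q=0$, this proves (i). For $q>0$, we have $h_k(x)\to0$ iff $q^{d(x)k}m_k(x)\to0$. The latter is a linear recurrence sequence, so it tends to zero iff it does so exponentially. This is (\ref{eq:loss}).
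\end{IEEEproof}

Without multiplicative noise, the densities $d(x)$ come from the eigenvalue cycles of \cite{PS}. That paper breaks the cycles by nonuniform sampling. Multiplicative noise can break them as well.

\begin{example}
Let $w_k$ be scalar standard Gaussian, and take
$$
A(w)=\begin{bmatrix}\sigma w&2\\2&\sigma w\end{bmatrix},\qquad C(w)=\begin{bmatrix}1&0\end{bmatrix}.
$$
Then $g(x)=4+\sigma^2$ for $x\ne0$. If $\sigma=0$, the least value of $d(x)$ over $x\ne0$ is $1/2$, and (\ref{eq:loss}) reads $q<1/16$. If $\sigma\ne0$, then $o_k$ is a positive definite form for every $k\ge1$. So $d(x)=1$ for $x\ne0$, and (\ref{eq:loss}) reads $q<1/(4+\sigma^2)$. Thus an arbitrarily small measured noise raises the critical loss probability from $1/16$ to nearly $1/4$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Additional Comments}\label{sec:com}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

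\begin{itemize}
\item[(i)] Uniform detectability depends only on the first two moments of the noise, but the existence of an observer does not. Gaussian noise and symmetric $\pm1$ noise give the same Lyapunov equations. Yet Theorem~\ref{thm:main} holds for the first and fails for the second. For noise that is not diffuse, the exact condition is silent decay.

\item[(ii)] In the setting of Theorem~\ref{thm:main}, suppose that the system is uniformly observable in the sense of \cite{ZZC}, that is, $E[O_{k+N,k}^\top O_{k+N,k}]\ge b^2I$. This property is preserved when $A_k$ is multiplied by a constant greater than one. Applying the theorem to the scaled system gives observers with any prescribed exponential rate.

\item[(iii)] For time-varying systems, the ${\cal K}^N$-exact detectability of \cite{ZZC} cannot replace uniform detectability. As observed there, $A_k=1$ with an output coefficient decaying like $1/k$ has the first property but not the second. So it has no stable observer.

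\item[(iv)] The observer and the Kalman filter use the exact noise values. Only the closed-loop result, Theorem~\ref{thm:sep}, is proved for quantized values, and its number of bits depends on the plant. The constants in Lemma~\ref{lem:key} grow quickly with $n$, and we have not tried to optimize them.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:con}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For bounded LDTV systems with measured diffuse multiplicative noise, mean square uniform detectability has been shown to be the exact condition for a stable observer. Among identically distributed noises, the diffuse ones are the only ones for which this is true of every system. The result yields a separation theorem with quantized noise measurements and a Kalman filter stability theorem with a sharp moment. For time-invariant plants, it also yields an exact condition for estimation under Bernoulli packet losses.

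\end{document}
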